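# Model predictive control of snake robots with coupled joint constraints: the optimal worst-case decay rate of the input reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies model predictive control (MPC) without terminal constraints for robots whose joints form a discrete-time double integrator. For box constraints, Nonhoff et al. showed that a horizon longer than the braking time gives recursive feasibility for every cost function. We determine how much of this guarantee survives under convex constraints that couple the joints. With five or more joints, an arbitrarily small perturbation of the position box can destroy it for all horizons and all cost functions. We therefore ask which relative enlargement of the input set allows every state that is feasible for $N$ steps to remain feasible forever. For a braking time of $b>1$ steps and $N\ge b$, the worst case over all dimensions and all convex constraints lies between $\rho^N$ and $36\rho^N$. Here $\rho$ is an explicit function of $b$, with $b(1-\rho)\to\mathrm e$ as $b\to\infty$. The lower bound comes from a body wave that cannot be stopped. The upper bound yields a recursively feasible MPC scheme whose input tightening decays at the optimal worst-case rate.

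## I. Introduction

Economic MPC lets a snake robot select its gait online. Since the gait is not known beforehand, it is attractive to work without a terminal constraint. Nonhoff, Köhler, Kohl, Pettersen and Allgöwer [1] showed that this is possible for the simplified snake model of [2]. Under box constraints on the joint distances, velocities and accelerations, their MPC problem is recursively feasible once the horizon exceeds the number of steps needed to brake a joint [1, Lemma 4]. The argument involves neither the cost function nor the unconstrained states, so it carries over to other robots [1, Remark 5]. Additional constraints are named in [1] as a next step.

Additional constraints typically couple the joints. For instance, the lateral offset of a link is a linear function of several joint distances. The joints can then no longer be braked independently, and it is natural to ask whether a longer horizon restores the guarantee.

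The general theory gives partial answers. Cost-independent recursive feasibility is tied to finite determination of the maximal controlled invariant set [3], [4]. This property holds for certain rectangular constraints [5] and is known to fail for general linear systems with polytopic constraints; see [6]. Rungger and Tabuada [6] recover invariance after finitely many iterations by slightly relaxing the state and input constraints. Exponential convergence of inner approximations is shown in [7], [8], and an a priori iteration count for contractive sets is given in [9]. The constants in these results depend on the particular system and constraint sets. Other guarantees without terminal constraints use a stabilizing cost [10], [11], which is not available in the setting of [1]. We are not aware of an earlier bound for coupled constraints that depends on the braking time alone and has a matching lower bound.

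The present work provides both bounds. For a braking time of $b>1$ sampling periods, let $\rho\in(0,1)$ solve

$$
(1-\rho)^2\max_{j\in\mathbb I_{\ge1}} j\rho^{\,j-1}=\frac1b. \tag{1}
$$

Our results are as follows.

- For arbitrary convex constraints and $N\ge b$, every state that is feasible for $N$ steps can be brought to rest within the state constraints if the input set is enlarged by the factor $1+36\rho^N$ (Theorem 6).
- No factor below $1+\rho^N$ suffices for all robots, even with the velocity and input boxes of [1] and polytopic position constraints (Theorem 9). The number of joints in this example grows with $N$. Every rate below $\rho$ is already excluded by one fixed robot (Theorem 11).
- For the robot and the limits simulated in [1], five additional half-spaces that remove an arbitrarily thin part of the position box destroy recursive feasibility for every horizon and every cost (Theorem 11).

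Like [1], we prove feasibility with an explicit braking trajectory. In contrast to classical time scaling [12], [13], ours leaves the predicted path and moves through its convex hull. The lower bounds use the standard multiplier argument of linear programming. Tightening constraints along the horizon is a familiar device from robust MPC [14].

Section II describes the model, and Section III the MPC scheme. Section IV contains the upper and lower bounds. Section V evaluates them for the parameters of [1], and Section VI concludes.

*Notation:* We write $\mathbb I_{[a,c]}$ and $\mathbb I_{\ge a}$ for the integers in $[a,c]$ and $[a,\infty)$. Further, $x_+=\max\{x,0\}$ and $\Lambda(x)=(1-|x|)_+$. For a sequence $f$, let $\Delta f(k)=f(k+1)-2f(k)+f(k-1)$.

## II. Problem Setup

We consider $n$ joints with distances $\phi$, velocities $v$ and input $u$. Let $T_s$ be the sampling time and $u_{\max}$ the acceleration limit. Measuring $u$, $v$ and $\phi$ in units of $u_{\max}$, $T_su_{\max}$ and $T_s^2u_{\max}$, the joint dynamics of [1] become

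$$
\phi(t+1)=\phi(t)+v(t),\qquad v(t+1)=v(t)+u(t). \tag{2}
$$

We write $x=(\phi,v)$. The constraints are $\phi\in\mathbb P$, $v\in\mathbb V$ and $u\in\mathbb U$. In [1], $\mathbb P=[-\phi_{\max},\phi_{\max}]^n$ and

$$
\mathbb V=[-b,b]^n,\qquad \mathbb U=[-1,1]^n, \tag{3}
$$

where $b=v_{\phi,\max}/(T_su_{\max})$ and $v_{\phi,\max}$ is the physical velocity limit. Unlike [1], we do not round $b$. We allow the following more general sets.

**Assumption 1.** The sets $\mathbb P,\mathbb V,\mathbb U\subseteq\mathbb R^n$ are convex, $0\in\mathbb V$, and $-\mathbb V\subseteq b\,\mathbb U$ for a given real number $b>1$.

In particular, $0\in\mathbb U$. Hence $\alpha\mathbb U+\beta\mathbb U\subseteq\gamma\mathbb U$ whenever $\alpha,\beta\ge0$ and $\alpha+\beta\le\gamma$.

**Remark 2.** The remaining states of the snake model, such as its orientation and forward velocity, are unconstrained and do not enter (2). They influence only the cost. All statements below therefore hold for the complete model of [1].

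## III. MPC Scheme with Input Reserve

Let $J$ be an arbitrary cost function, $N$ the horizon, and $\varepsilon\ge0$ an *input reserve* that only the first predicted input may use.

**Problem 1.** Minimize $J$ over $u(0|t),\dots,u(N-1|t)$ subject to (2), $x(0|t)=x(t)$, and

$$
\begin{aligned}
&u(0|t)\in(1+\varepsilon)\mathbb U,\\
&u(k|t)\in\mathbb U, && k\in\mathbb I_{[1,N-1]},\\
&x(k|t)\in\mathbb P\times\mathbb V, && k\in\mathbb I_{[0,N]}.
\end{aligned}
$$

The first input of the solution is applied. In an implementation, $(1+\varepsilon)\mathbb U$ is the physical input set and $\mathbb U$ is a tightened copy. The problem is *recursively feasible* if feasibility at the initial time implies feasibility at all later times. For $\varepsilon=0$ and box constraints, it is the scheme of [1], which is recursively feasible if $N>\lceil b\rceil$.

Let $\mathcal F_N$ be the set of states at which Problem 1 is feasible with $\varepsilon=0$. Let $\mathcal C(\varepsilon)$ be the set of states from which some input sequence in $(1+\varepsilon)\mathbb U$ keeps $x(t)\in\mathbb P\times\mathbb V$ for all $t\ge0$. We study

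$$
\varepsilon^*(N,b)=\inf\{\varepsilon\ge0:\ \mathcal F_N\subseteq\mathcal C(\varepsilon)\text{ for all }n\text{ and all sets satisfying Assumption 1}\}.
$$

From a state in $\mathcal F_N\setminus\mathcal C(\varepsilon)$, Problem 1 is initially feasible and later becomes infeasible, whatever the cost. No other controller with inputs in $(1+\varepsilon)\mathbb U$ can maintain the constraints from that state either.

To analyze the rate (1), define for $r\in(0,1)$

$$
H(r)=(1-r)^2\max_{j\in\mathbb I_{\ge1}}jr^{j-1},\qquad B(r)=\frac{1-r}{H(r)}.
$$

**Lemma 3.** The function $B$ is continuous and nondecreasing, with $B(0+)=1$, $B(1/2)=2$ and $B(1-)=\mathrm e$. Moreover, $B(r)\le1+2r$.

*Proof.* The index $j$ attains the maximum exactly when $\frac{j-1}{j}\le r\le\frac{j}{j+1}$. On this interval, $B(r)=1/(j(1-r)r^{j-1})$. Its logarithmic derivative $\frac1{1-r}-\frac{j-1}{r}$ is nonnegative and increasing, so $B$ is nondecreasing and convex there. Also $B(\frac j{j+1})=(1+\frac1j)^j$, and the stated values follow.

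By convexity, it suffices to check the last claim at the endpoints, where it reads $(1+\frac1j)^j\le2+\frac{j-1}{j+1}$. This holds for $j=1,2$. For $j\ge3$, the binomial theorem gives

$$
\Big(1+\frac1j\Big)^j\le2+\frac{j-1}{j}(\mathrm e-2)\le2+\frac34\cdot\frac{j-1}{j}\le2+\frac{j-1}{j+1}.\qquad\blacksquare
$$

Thus $H$ decreases strictly from $1$ to $0$, and (1) has a unique solution $\rho=\rho(b)$, which increases with $b$. Put $\eta=1-\rho$ and let $p$ be a maximizing index in (1). Then

$$
b\eta=B(\rho),\qquad b\eta^2p\rho^{p-1}=1,\qquad p\le\frac1\eta\le b. \tag{4}
$$

For $b\le4$, we have $\rho=1-b^{-1/2}$.

## IV. Analysis of the Closed Loop

### A. Recursive feasibility

We turn a feasible prediction into a trajectory that comes to rest. At time $s$, the new trajectory postpones a fraction $w_s$ of the predicted displacement $v(s)$ and makes it up over the following steps. Following only part of the prediction frees part of the input set. This part pays for a larger postponed fraction later. A very small initial fraction can thus grow to one.

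Fix $N\ge1$. For all integers $s$, define

$$
w_s=\frac{4}{3+\rho^{s-N}},\qquad a_s=w_{s+1}-w_s,\qquad d_s=\frac{w_s}{a_s},\qquad r_s=\frac{w_s}{w_{s+1}}=\frac{d_s}{1+d_s}.
$$

With $z_s=\frac34w_s\in(0,1)$ and $M_k(z)=z+(1-z)\rho^k$, we have

$$
w_s/w_{s+k}=M_k(z_s). \tag{5}
$$

Consequently, $w_s$, $r_s=M_1(z_s)$ and $d_s$ are increasing, and

$$
w_N=1,\qquad w_s\le4\rho^{N-s},\qquad d_s>\frac\rho\eta\ge p-1,\qquad d_{N-1}=\frac{4\rho}{\eta}\le2b. \tag{6}
$$

The last inequality uses $B(\rho)\ge2\rho$, which follows from Lemma 3. We first prove an elementary estimate.

**Lemma 4.** Let $z\in(0,1)$, $r=M_1(z)$ and $k\in\mathbb I_{\ge1}$ with $k(1-r)\le1$. Then

$$
k(1-r)^2\,\frac{M_k(z)}{r}\le\frac1b.
$$

*Proof.* Write

$$
X^k=r^k+kr^{k-1}(X-r)+(X-r)^2Q(X),\qquad Q(X)=\sum_{i=0}^{k-2}(i+1)r^iX^{k-2-i}.
$$

Let $X$ equal $1$ with probability $z$ and $\rho$ otherwise. Its mean is $r$. Since $1-r=\eta(1-z)$, its variance is $z(1-r)^2/(1-z)$. Taking expectations and using $Q(X)\le Q(1)$ gives

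$$
M_k(z)\le r^k+\frac{z}{1-z}(1-r)^2Q(1).
$$

Now $(1-r)^2Q(1)=1-r^k-kr^{k-1}(1-r)=\Pr(Y\ge2)$, where $Y$ is binomial with parameters $k$ and $1-r$. From $\mathbb E(Y-1)\le0$ we obtain $\Pr(Y\ge2)\le\Pr(Y=0)=r^k$. Hence $M_k(z)\le r^k/(1-z)$. Since $r\ge\rho$, Lemma 3 yields

$$
k(1-r)^2\frac{M_k(z)}r\le\frac{H(r)}{1-z}=\frac{\eta}{B(r)}\le\frac\eta{B(\rho)}=\frac1b.\qquad\blacksquare
$$

The braking effort of the candidate trajectory will be governed by

$$
R_t=\sum_{s\le N-1}a_s\,\Lambda(s+d_s-t).
$$

The next lemma shows that it fits into the freed part of the input set.

**Lemma 5.** For all integers $t$, it holds that $bR_t\le\min\{w_{t+1},1\}$.

*Proof.* First, we show $bR_t\le w_{t+1}$. The points $s+d_s$ increase with gaps larger than one. Let $s$ be the largest integer with $s+d_s\le t$, and put $j=t-s\ge1$. Then $d_s\le j$ and $d_{s+1}>j-1$, that is,

$$
r_s\le\frac j{j+1},\qquad r_{s+1}>\frac{j-1}j.
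$$

Only the indices $s$ and $s+1$ can contribute to $R_t$. Evaluating these two terms gives

$$
\frac{R_t}{w_{s+1}}\le(jr_s-j+1)_++\Big(\frac j{r_{s+1}}-j-1\Big)_+. \tag{7}
$$

Suppose that $r_{s+1}\le\frac j{j+1}$, and set $z=z_{s+1}$ and $r=r_{s+1}\ge r_s$. The right-hand side of (7) is at most $j(r-2+1/r)=j(1-r)^2/r$. By (5), $w_{s+1}/w_{t+1}=M_j(z)$. Lemma 4 with $k=j$ gives the claim.

Suppose instead that $r_{s+1}>\frac j{j+1}$. Choose $z\in[z_s,z_{s+1})$ such that $r=M_1(z)=\frac j{j+1}$. The second term in (7) vanishes, and the first is at most $\frac1{j+1}=(j+1)(1-r)^2$. The quotient $M_{j+1}/M_1$ is increasing in $z$, so

$$
\frac{w_{s+1}}{w_{t+1}}=\frac{M_{j+1}(z_s)}{M_1(z_s)}\le\frac{M_{j+1}(z)}{r}.
$$

Lemma 4 with $k=j+1$ gives the claim.

Second, we show $bR_t\le1$. By the first part, we may assume $t\ge N$. If $\rho\le1/5$, then $d_{N-1}\le1$. The only nonzero term then has $s=N-1$ and $t=N$, and it equals $w_{N-1}\le1/2$. Since $b=\eta^{-2}<2$, the claim follows.

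If $\rho>1/5$, the spacing of the points $s+d_s$ gives $\sum_s\Lambda(s+d_s-t)\le1$, so it suffices to show $ba_s\le1$. By the Cauchy–Schwarz inequality and Lemma 3,

$$
ba_s=\frac{4B(\rho)}{3}\Big(\frac1{1-z_s}+\frac\rho{z_s}\Big)^{-1}\le\frac{4(1+2\rho)}{3(1+\sqrt\rho)^2}\le1.
$$

The last step is equivalent to $(5\sqrt\rho-1)(\sqrt\rho-1)\le0$. $\blacksquare$

We can now prove the upper bound.

**Theorem 6.** Let Assumption 1 hold, $N\ge1$ and $x(0)\in\mathcal F_N$. In each of the following cases, there is a trajectory from $x(0)$ that remains in $\mathbb P\times\mathbb V$, is at rest for all $t\ge N+2b$, and has an input $\tilde u$ with the stated property.

(i) $\tilde u(0)\in\big(1+4(b-1)\rho^{N-1}\big)\mathbb U$, and $\tilde u(t)\in\mathbb U$ for all $t\ge1$.

(ii) If $N\ge b$, then $\tilde u(t)\in(1+36\rho^N)\mathbb U$ for all $t\ge0$.

*Proof.* Let $(\phi,v,u)$ be a feasible trajectory of length $N$ from $x(0)$. Fix $\ell\in\{1,p\}$ with $\ell\le N$, and define

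$$
\hat w_s=\begin{cases}s\,w_\ell/\ell,&0\le s\le\ell,\\ w_s,&\ell\le s\le N,\\ 1,&s\ge N.\end{cases}
$$

For $s\in\mathbb I_{[0,N-1]}$, put $\hat a_s=\hat w_{s+1}-\hat w_s$ and $\hat d_s=\hat w_s/\hat a_s$. Then $\hat d_s=s$ for $s<\ell$ and $\hat d_s=d_s$ otherwise. By (6), $\hat d_s$ is nondecreasing and at most $2b$.

The candidate trajectory is given by $\tilde\phi(0)=\phi(0)$ and, for $t\ge0$,

$$
\tilde\phi(t+1)=\phi(0)+\sum_{s=0}^{\min\{t,N-1\}}\theta_{s,t}\,v(s),\qquad\theta_{s,t}=1-\big(\hat w_s-(t-s)\hat a_s\big)_+. \tag{8}
$$

Its velocity $\tilde v$ and input $\tilde u$ are defined by (2). Below, terms with the factor $1-\hat w_t$ are omitted for $t\ge N$.

First, we check the position constraint. We have $\theta_{0,t}=1$ and, for $s\ge1$,

$$
\theta_{s,t}=1-\hat w_s\Big(1-\frac{t-s}{\hat d_s}\Big)_+.
$$

Thus $\theta_{s,t}$ lies in $[0,1]$ and is nonincreasing in $s$. Inserting $v(s)=\phi(s+1)-\phi(s)$ and summing by parts shows that (8) is a convex combination of $\phi(1),\dots,\phi(N)$. Hence it lies in $\mathbb P$.

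Second, we check the velocity constraint. Taking differences in (8) gives

$$
\tilde v(t)=(1-\hat w_t)v(t)+\sum_{s=0}^{\min\{t,N\}-1}\mu_{s,t}\,v(s),\qquad\mu_{s,t}=\hat a_s\min\{1,(s+\hat d_s+1-t)_+\}.
$$

The coefficients are nonnegative, and their sum is at most $1-\hat w_t+\hat w_t=1$. Since $0\in\mathbb V$, we get $\tilde v(t)\in\mathbb V$. Moreover, $\tilde v(0)=v(0)$, and $\tilde v(t)=0$ for $t\ge N+2b$.

Third, we check the input. Using $\mu_{t,t}=\hat a_t$ and $\mu_{s,t}-\mu_{s,t+1}=\hat a_s\Lambda(s+\hat d_s-t)$, we obtain

$$
\tilde u(t)=(1-\hat w_{t+1})u(t)-\sum_{s=0}^{\min\{t,N-1\}}\hat a_s\Lambda(s+\hat d_s-t)\,v(s). \tag{9}
$$

Each $-v(s)$ lies in $b\mathbb U$. The terms with $s\ge\ell$ occur only for $t\ge\ell$, and by Lemma 5 their coefficients sum to at most $\hat w_{t+1}/b$. Together with the first term of (9), they therefore give an element of $\mathbb U$. A term with $s<\ell$ occurs only at $t=2s$ and has coefficient $w_\ell/\ell$. Hence

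$$
\tilde u(t)\in(1+bw_\ell/\ell)\,\mathbb U\ \text{ for all }t,\qquad\tilde u(t)\in\mathbb U\ \text{ for }t\ge2\ell-1.
$$

For (i), take $\ell=1$. Then $\tilde u(0)=(1-w_1)u(0)-w_1v(0)\in(1+(b-1)w_1)\mathbb U$, and $w_1\le4\rho^{N-1}$.

For (ii) with $\rho\ge1/4$, take $\ell=p$, which is allowed because $p\le b\le N$. By (4), (6) and Lemma 3,

$$
\frac{bw_p}{p}\le4b^2\eta^2\rho^{N-1}\le\frac{4(1+2\rho)^2}{\rho}\,\rho^N\le36\rho^N.
$$

For $\rho<1/4$, statement (ii) follows from (i), since $4(b-1)/\rho=4(2-\rho)/\eta^2<15$. $\blacksquare$

**Corollary 7.** Let Assumption 1 hold, $N\ge2$ and $\varepsilon\ge4(b-1)\rho^{N-2}$. Then Problem 1 is recursively feasible for every cost function. This remains true if arbitrary feasible solutions are applied instead of optimal ones.

*Proof.* After the first input of a feasible solution is applied, the state lies in $\mathcal F_{N-1}$. Theorem 6(i), with $N-1$ in place of $N$, provides a trajectory whose first $N$ steps are feasible for Problem 1. $\blacksquare$

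### B. Optimality of the rate

From now on, $\mathbb V$ and $\mathbb U$ are the boxes (3), and the joints are numbered $0,\dots,n-1$. For $r\in(0,1)$, define

$$
c_i(\phi)=\phi_{i-1}-2r\phi_i+r^2\phi_{i+1},\qquad Lf(k)=f(k+1)-2rf(k)+r^2f(k-1).
$$

The operator $L$ annihilates the sequences $(\alpha+\beta k)r^k$. A body wave $\bar\phi_i(t)=\psi(t-i)$ with profile $\psi$ satisfies

$$
c_i(\bar\phi(t))=L\psi(t-i),\qquad\bar u_i(t-1)=\Delta\psi(t-i).
$$

We will use waves in which joint $t$ brakes as hard as possible when the wave reaches it. Upper bounds on the $c_i$ then link the braking of each joint to that of its neighbors. The following identity makes this precise.

**Lemma 8.** Let $\Delta\psi(0)=-1$ and $L\psi(0)=0$. For any trajectory of (2), put $\xi=\phi-\bar\phi$ and

$$
W(t)=r^t\big(\xi_t(t+1)-r\,\xi_{t+1}(t)\big).
$$

Then, for $t\in\mathbb I_{[1,n-2]}$,

$$
W(t)-W(t-1)=r^t\big(u_t(t-1)+1\big)-r^{t-1}c_t(\phi(t)). \tag{10}
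$$

If $\psi$ is $n$-periodic and joint indices are read modulo $n$, then (10) holds for all $t\ge1$.

*Proof.* Expanding the definition gives

$$
W(t)-W(t-1)=r^t\big(\xi_t(t+1)-2\xi_t(t)+\xi_t(t-1)\big)-r^{t-1}c_t(\xi(t)).
$$

The first bracket equals $u_t(t-1)-\Delta\psi(0)$, and $c_t(\xi(t))=c_t(\phi(t))-L\psi(0)$. $\blacksquare$

Next, we prove the lower bound and thereby the main result.

**Theorem 9.** Let $b>1$, $N\ge1$ and $0\le\varepsilon<\rho^N$. There are a number of joints $n$ and a polytope $\mathbb P$ such that, with the boxes (3), $\mathcal F_N\not\subseteq\mathcal C(\varepsilon)$. Consequently,

$$
\boxed{\ \rho^N\le\varepsilon^*(N,b)\le36\,\rho^N\quad\text{for all }b>1\text{ and }N\ge b.\ } \tag{11}
$$

*Proof.* Take $r=\rho$ and define

$$
y(k)=\frac{(p+k)_+}{p}\,\rho^k,\qquad\psi(k)=-\sum_{j\ge1}j\,y(k+j).
$$

Since $p$ is a maximizer in (1), we have $0\le y(k)\le y(0)=1$. By (4), $\sum_ky(k)=1/(\eta^2p\rho^{p-1})=b$. Therefore

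$$
\psi(k+1)-\psi(k)=\sum_{j>k}y(j)\in(0,b],\qquad\Delta\psi(k)=-y(k)\in[-1,0],
$$

and $\Delta\psi(0)=-1$. In particular, the wave respects (3). The sequence $Ly$ vanishes except at $k=-p$, where it equals $\rho^{1-p}/p=b\eta^2$. Hence

$$
L\psi(k)=-b\eta^2(-p-k)_+. \tag{12}
$$

This is nondecreasing in $k$ and vanishes at $k=0$.

Let $\mathbb P$ be the intersection of a box containing $\bar\phi(0),\dots,\bar\phi(N)$ in its interior with the half-spaces

$$
c_i(\phi)\le L\psi(N-i),\qquad i\in\mathbb I_{[1,n-2]}.
$$

By monotonicity of (12), the wave lies in $\mathbb P$ for $t\in\mathbb I_{[0,N]}$. Its initial state thus belongs to $\mathcal F_N$.

Suppose that this state also belongs to $\mathcal C(\varepsilon)$, and apply Lemma 8 to a corresponding trajectory. The initial state determines $\phi(0)$ and $\phi(1)$, so $W(0)=0$. The velocity constraint gives $|\xi_i(t)|\le2bt$. Moreover,

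$$
u_t(t-1)+1\ge-\varepsilon,\qquad -c_t(\phi(t))\ge b\eta^2(t-N-p)_+.
$$

Summing (10) yields

$$
4bn\rho^{n-2}\ge W(n-2)\ge-\frac{\varepsilon\rho}{\eta}+b\eta^2\sum_{t=1}^{n-2}\rho^{t-1}(t-N-p)_+.
$$

As $n\to\infty$, the left-hand side tends to zero. By (4), the right-hand side tends to

$$
-\frac{\varepsilon\rho}\eta+b\rho^{N+p}=\frac\rho\eta\Big(\frac{\rho^N}{p\eta}-\varepsilon\Big)\ge\frac\rho\eta\big(\rho^N-\varepsilon\big)>0.
$$

This is a contradiction for large $n$. Combining the result with Theorem 6(ii) gives (11). $\blacksquare$

By Lemma 3, $-b\ln\rho\to\mathrm e$ as $b\to\infty$. Suppose that the prediction time $T=NT_s$ and the braking time $T_b=bT_s\le T$ are fixed while $T_s\to0$. Then the two bounds in (11) tend to

$$
\exp(-\mathrm e\,T/T_b)\qquad\text{and}\qquad36\exp(-\mathrm e\,T/T_b).
$$

Also, $\rho=j/(j+1)$ exactly when $1/b=j^j/(j+1)^{j+1}$. These numbers, like $1/\mathrm e$, are classical oscillation thresholds for delay equations [15], although the proofs above do not use that theory.

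### C. One robot for all horizons

The robot in Theorem 9 depends on $N$. We now use periodic waves to obtain fixed robots for which every horizon fails.

**Lemma 10.** Let $r\in(0,1)$, and let $\psi$ be an $n$-periodic sequence with the following properties.

(a) $|\psi(k+1)-\psi(k)|<b$ for all $k$.

(b) $|\Delta\psi(k)|\le1$ and $L\psi(k)\le0$ for all $k$, with $\Delta\psi(0)=-1$ and $L\psi(0)=0$.

(c) For some $m\in\mathbb I_{[1,n-2]}$, both inequalities in (b) are strict at $k=m$ and $k=m+1$.

Let $I$ be a compact interval containing the range of $\psi$ in its interior. Let $\mathbb P=\{\phi\in I^n: c_i(\phi)\le0\text{ for all }i\}$, with indices modulo $n$. Then there is $\gamma>0$ such that $\mathcal F_N\not\subseteq\mathcal C(\gamma r^N)$ for all $N\ge1$.

*Proof.* Let $\chi$ be the $n$-periodic sequence with $\chi(k)=kr^k$ on $\mathbb I_{[m-n+1,m]}$. This window contains $-1$, $0$ and $1$. Furthermore, $L\chi(k)=0$ unless $k\equiv m$ or $k\equiv m+1$ modulo $n$. Consider

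$$
\phi_i(t)=\psi(t-i)+\delta r^{N-t}\chi(t-i),\qquad t\in\mathbb I_{[0,N+1]}.
$$

With $k=t-i$, we have

$$
c_i(\phi(t))=L\psi(k)+\delta r^{N-t}L\chi(k),\qquad u_i(t-1)=\Delta\psi(k)+\delta r^{N-t-1}L\chi(k).
$$

The perturbation thus affects only constraints that the wave satisfies strictly. By periodicity, their slack has a positive lower bound. Since $r^{N-t}\le1/r$, some $\delta>0$ independent of $N$ makes this trajectory feasible for $N$ steps. Its initial state then lies in $\mathcal F_N$.

Suppose that this state lies in $\mathcal C(\varepsilon)$. Every trajectory starting from it has

$$
W(0)=\delta r^{N-1}\chi(1)-\delta r^{N+1}\chi(-1)=2\delta r^N.
$$

Along a trajectory that satisfies the constraints forever, $\xi$ is bounded, so $W(t)\to0$. Summing (10) gives $0\ge2\delta r^N-\varepsilon r/(1-r)$. The claim follows with $\gamma=\delta(1-r)$. $\blacksquare$

**Theorem 11.** Let $\mathbb V$ and $\mathbb U$ be the boxes (3).

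(i) Let $n\ge5$, $b>1.1$, $\phi_{\max}\ge1$ and $0<r\le1/25$. Let $\mathbb P_r$ be the box $[-\phi_{\max},\phi_{\max}]^n$ intersected with the five half-spaces

$$
\phi_{i-1}-2r\phi_i+r^2\phi_{i+1}\le(1-r)^2\phi_{\max},\qquad i\in\mathbb I_{[0,4]},
$$

with indices modulo $5$. Then $\mathcal F_N\not\subseteq\mathcal C(0)$ for every $N\ge1$. Hence Problem 1 with $\varepsilon=0$ is not recursively feasible for any horizon or cost function.

(ii) For every $b>1$ and $r\in(0,\rho(b))$, there are $n$, a polytope $\mathbb P$ and $\gamma>0$ such that $\mathcal F_N\not\subseteq\mathcal C(\gamma r^N)$ for all $N\ge1$.

*Proof.* (i) Additional joints can rest at zero, so let $n=5$. Let $\psi_0$ be the following $5$-periodic sequence.

| $k$ | $\psi_0(k)$ | $\Delta\psi_0(k)$ | $L\psi_0(k)$ |
|---|---|---|---|
| $-1$ | $0$ | $0.9$ | $1.1-0.2r^2$ |
| $0$ | $1.1$ | $-1$ | $1.2-2.2r$ |
| $1$ | $1.2$ | $-0.8$ | $0.5-2.4r+1.1r^2$ |
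| $2$ | $0.5$ | $0$ | $-0.2-r+1.2r^2$ |
| $3$ | $-0.2$ | $0.9$ | $0.4r+0.5r^2$ |

Its increments have modulus at most $1.1$. For $r\le1/25$, the last column has its unique maximum at $k=0$. Put

$$
h=\frac{1.2-2.2r}{(1-r)^2}\in(1.2,\,1.21).
$$

Then $\psi=\psi_0-h$ satisfies (a)–(c) with $m=1$, and its range lies in $(-2,0)$. Apply Lemma 10 with $I=[-2\phi_{\max},0]$. Adding $\phi_{\max}$ to every joint distance leaves (2) unchanged and maps the resulting polytope to $\mathbb P_r$.

(ii) Put $b'=1/H(r)\in(1,b)$. Let $y$ and $\psi$ be the sequences from the proof of Theorem 9, with $b'$ in place of $b$. Choose $k_1\ge1$ with $y(k_1)\le1/2$, and set

$$
\psi_1(k)=\psi(k)-\tfrac12(k-k_1)_+.
$$

The increments of $\psi_1$ lie in $[-1/2,b']$, and $\Delta\psi_1\in[-1,0]$. Applying $L$ to $(k-k_1)_+$ gives a nonnegative sequence that vanishes at $k=0$. Hence $\psi_1$ satisfies (a) and (b). It tends to $-\infty$ in both directions.

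It remains to close $\psi_1$ into a periodic sequence. Any sequence $f$ whose increments have modulus at most $b$ satisfies

$$
Lf(k)\le(1-r)^2f(k)+2b. \tag{13}
$$

Keep $\psi_1$ on $\mathbb I_{[-K,K]}$. Beyond each end, reduce the modulus of the increments to zero in steps of at most one, which changes the value by at most $b^2$. Hold each of the two resulting values for three more steps. Join the right value to the left one with increments of constant sign and modulus at most one, and repeat periodically.

This preserves (a) and the bound on second differences. For large $K$, the values at $\pm K$ and all added values lie below $-2b/(1-r)^2$. By (13), the inequality for $L$ is strict at these indices. Thus (b) holds, and a constant stretch provides (c). Lemma 10 completes the proof. $\blacksquare$

**Remark 12.** The polytope $\mathbb P_r$ contains the original position box scaled by $\big(\frac{1-r}{1+r}\big)^2$, and this factor tends to one as $r\to0$. The restriction to boxes in [1, Lemma 4] therefore cannot be relaxed to polytopes close to a box, however long the horizon is chosen.

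## V. Numerical Example

The robot in [1] has eight joints, $T_s=0.05$ s, and limits of $0.052$ m, $0.109$ m/s and $0.2276$ m/s². In our units, $b\approx9.58$ and $\phi_{\max}\approx91.4$. With box constraints, the horizon $N=11$ is recursively feasible by [1]. Theorem 11(i) applies to the same robot and shows that no horizon is recursively feasible for $\mathbb P_r$.

Now divide the limit on all predicted inputs except the first by $1+\varepsilon$, where $\varepsilon\le0.02$. Assumption 1 then holds with $b=10$, and $H(0.763)<0.1$ gives $\rho(10)<0.763$. Corollary 7 guarantees recursive feasibility for every convex position constraint and any number of joints in the following cases.

| Reserve $\varepsilon$ | Sufficient horizon $N$ | $36\cdot0.763^{N-2}$ |
|---|---|---|
| $2\%$ | $30$ (1.5 s) | $<0.0186$ |
| $0.1\%$ | $41$ (2.05 s) | $<0.00095$ |

In the other direction, the actual braking time exceeds $256/27$ steps, so $\rho>3/4$. Since $(3/4)^{24}>0.001$, Theorem 9 rules out such a guarantee with a reserve of $0.1\%$ for every $N\le24$.

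## VI. Conclusion

We determined how far the recursive feasibility result of [1] extends to convex constraints that couple the joints. The exact guarantee can be lost under arbitrarily small perturbations of the position box. It is replaced by a quantitative one: for horizons of at least one braking time, the worst-case input reserve equals $\rho(b)^N$ up to a factor of $36$.

For Problem 1, which places the whole reserve on the first input, the rate is also optimal. There, our necessary and sufficient reserves differ by the factor $4(b-1)/\rho^2$, which does not depend on the horizon. The constraints in our lower bounds are constructed for that purpose, so particular physical constraints may need less. We leave open whether a finite horizon always suffices for two, three or four joints with the boxes (3) and polytopic position constraints. Nonconvex obstacles are not covered.
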